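\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\NS}{{\rm NS}}
\newcommand{\Rem}{{\rm Rem}}
\newcommand{\normal}{{\sf N}}
\newcommand{\hx}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cK}{{\cal K}}
\newcommand{\de}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Noise Sensitivity of the LASSO at Finite Sample Size\\ and Across the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse vector $x^0\in\R^N$ is measured as $y=Ax^0+z^0$, where $A$ is an $n\times N$ Gaussian matrix and $z^0$ is white noise of variance $\sigma^2$. It is then estimated by the LASSO. Donoho, Maleki and Montanari found that the large-system minimax value $M^*$ of ${\rm MSE}/\sigma^2$ obeys $1/M^*=(1/M^\pm-1/\delta)_+$. Here $\delta=n/N$, and $M^\pm$ is the minimax risk of soft thresholding. Later work proved this to leading order, away from the phase boundary $\delta=M^\pm$.

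We solve the game between signal and tuning at every finite $(k,n,N)$, for the whole distribution of the error. For every fixed penalty, the error increases stochastically with the signal amplitude. At large amplitude, tuning by the true $\ell_1$ norm is stochastically optimal in a class that contains all the usual forms of the LASSO. The resulting minimax law is explicit.

In large systems the reciprocal of the minimax noise sensitivity is distributed as $(1/M^\pm-1/\delta+\varsigma Z/\sqrt N)_+$, with $Z$ standard normal and $\varsigma$ explicit, uniformly in $n$. This gives a central limit theorem below the phase boundary. It also gives the limit law inside the critical window, where the sensitivity has order $\sqrt N$. One explicit penalty attains this law uniformly over sparse signals, and an oracle choice of penalty cannot improve it.
\end{abstract}

\section{Introduction}

Suppose that we observe
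\begin{equation}\label{model}
y=Ax^0+z^0 .
\end{equation}
The $n\times N$ matrix $A$ has iid $\normal(0,1/n)$ entries, the noise $z^0\sim\normal(0,\sigma^2I)$ is independent of $A$, and the deterministic vector $x^0$ has at most $k$ nonzeros. We take $1\le k\le n<N$ and write $\delta=n/N$, $\eps=k/N$. The LASSO \cite{Tib} is
\begin{equation}\label{lasso}
\hx^\lambda=\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 .
\end{equation}
At $\lambda=0$ we take its limit, basis pursuit, which is the solution of $Ax=y$ with least $\ell_1$ norm. The \emph{noise sensitivity} of an estimate is the random variable
\[
\NS(\hx)=\frac{\|\hx-x^0\|^2}{N\sigma^2}.
\]

Donoho, Maleki and Montanari \cite{DMM} studied the game in which Nature selects the signal and the noise level, and the researcher, informed of these, tunes the LASSO. By a formal calculation they obtained its large-system value
\begin{equation}\label{DMMformula}
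M^*=\frac{M^\pm(\eps)}{1-M^\pm(\eps)/\delta}\quad\text{if }\delta>M^\pm(\eps),
\qquad M^*=\infty\quad\text{otherwise}.
\end{equation}
The function $M^\pm$ is recalled in Section \ref{sec:scalar}.

This prediction is now a theorem. Bayati and Montanari \cite{BM} proved the underlying risk formula. Stojnic \cite{Sto}, Oymak, Thrampoulidis and Hassibi \cite{OTH1}, and Thrampoulidis, Panahi and Hassibi \cite{TPH} derived (\ref{DMMformula}) for several forms of the LASSO from Gordon's inequality. Han \cite{Han} treated general convex constraints. Miolane and Montanari \cite{MM} proved concentration bounds that are uniform over sparse signals and over a range of penalties. In the proportional regime, these results determine the worst-case error up to a factor $1+o(1)$ when $\delta-M^\pm$ stays away from zero. The bounds of \cite{OTH2} apply closer to the boundary, but they grow like $(\delta-M^\pm)^{-2}$, which is the wrong order.

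Much more is known without noise. The probability of exact recovery has a finite-sample formula \cite{DT,ALMT}. It passes from $0$ to $1$ along a Gaussian profile as $n$ crosses a window of width $\sqrt N$ \cite{GNP}. This paper brings the noisy problem to the same precision. We know of no earlier finite-sample solution of the game, and of no earlier limit law for its value inside the window.

\subsection{Results}

Section \ref{sec:scalar} defines a random integer $V$, close to $NM^\pm$. Theorem \ref{thm:finite} shows that the game has a saddlepoint at every $(k,n,N)$. At the saddlepoint the noise sensitivity is distributed as
\begin{equation}\label{ratio}
\delta\,\frac{\chi^2_V}{\chi^2_{n-V+1}}\quad\text{if }V<n,\qquad \infty\quad\text{otherwise},
\end{equation}
apart from an explicit component of mass at most $\Prob\{V=n\}$. The two chi-square variables are independent given $V$. Formula (\ref{DMMformula}) results from replacing each random variable in (\ref{ratio}) by its typical value.

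Theorem \ref{thm:large} evaluates this law in large systems:
\begin{equation}\label{informal}
\frac1{\NS}\ \approx\ \Big(\frac1{M^\pm}-\frac1\delta+\frac{\varsigma}{\sqrt N}\,Z\Big)_+ ,\qquad Z\sim\normal(0,1).
\end{equation}
The approximation holds in Kolmogorov distance, below, at and above the phase boundary. It describes both a fixed penalty and the best penalty chosen in hindsight.

\subsection{Structure of the Argument}

We deform the problem, by scaling the signal or by moving along the LASSO path. For a given matrix, the derivative of the error under such a deformation can have either sign. On each face of the $\ell_1$ ball, however, the LASSO is a Gaussian regression, and the conditional law of the derivative can be computed. Suitable averages of it have a definite sign, which yields stochastic ordering. Its conditional variance controls the gain from oracle tuning.

\subsection{Scope}

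The proofs use Gaussianity of both $A$ and $z^0$. Optimality is always among points of the LASSO path, as in \cite{DMM}. The finite-sample optimality covers the local tuning rules of Definition \ref{def:rule}. Other rules, such as cross-validation, are covered by the large-system theorem.

\section{Soft Thresholding and Its Effective Dimension}\label{sec:scalar}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\alpha_0(\tau)=\Prob\{|Z|>\tau\}$, and $\alpha_i(\tau)=\E(|Z|-\tau)_+^i$ for $i=1,2$. For $0<\eps<1$, the minimax risk of soft thresholding is
\[
M^\pm(\eps)=\min_{\tau\ge0}\big\{\eps(1+\tau^2)+(1-\eps)\alpha_2(\tau)\big\}\in(0,1).
\]
From now on $M=M^\pm(\eps)$, $\tau>0$ is the minimizer, and the $\alpha_i$ are evaluated at $\tau$. Integration by parts gives $\alpha_1=2\phi(\tau)-\tau\alpha_0$ and $\alpha_2=\alpha_0-\tau\alpha_1$. Together with stationarity in $\tau$, these give
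\begin{equation}\label{scalarid}
\eps\tau=(1-\eps)\alpha_1,\qquad M=\eps+(1-\eps)\alpha_0,\qquad \tau M=2(1-\eps)\phi(\tau).
\end{equation}
We also need the constant
\[
\gamma^2=(1-\eps)\,\alpha_2\,(1+\tau^2-\alpha_2)>0 .
\]

The finite-sample counterpart of $NM$ comes from the descent cone of the $\ell_1$ norm,
\begin{equation}\label{cone}
C=\{w:f(w)\le0\},\qquad f(w)=\sum_{i\le k}w_i+\sum_{i>k}|w_i| .
\end{equation}
Let $g\sim\normal(0,I_N)$, and let $\Pi_Cg$ be its Euclidean projection on $C$. Let $V$ be the dimension of the face of $C$ that contains $\Pi_Cg$ in its relative interior. The numbers $v_d=\Prob\{V=d\}$ are the intrinsic volumes of $C$.

Concretely, let $\hat\tau$ be the root of the decreasing function
\[
\Psi(\theta)=\sum_{i\le k}(g_i-\theta)+\sum_{i>k}(|g_i|-\theta)_+ .
\]
If $\hat\tau<0$, then $V=N$. If $\hat\tau>0$, then $\Pi_C$ subtracts $\hat\tau$ from the first $k$ coordinates and soft thresholds the others at $\hat\tau$. In that case
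\[
V=k-1+\#\{i>k:|g_i|>\hat\tau\},\qquad \|g-\Pi_Cg\|_\infty=\hat\tau .
\]
Asymptotic normality of intrinsic volumes is due to \cite{GNP}. We derive the centering and the variance in the form we need.

\begin{lemma}\label{lem:V}
If $k/N$ converges to a point of $(0,1)$, then $\hat\tau-\tau=O_P(N^{-1/2})$ and $(V-NM)/(\gamma\sqrt N)\Rightarrow\normal(0,1)$.
\end{lemma}

\begin{proof}
Let $D(\theta)=k+\#\{i>k:|g_i|>\theta\}$, so that $-\Psi'=D\ge k$ almost everywhere. By (\ref{scalarid}), $\E\Psi(\tau)=0$ and $\E D(\tau)=NM$. Hence $\Psi(\tau)=O_P(\sqrt N)$, and the Glivenko--Cantelli theorem gives
$\hat\tau-\tau=\Psi(\tau)/(NM)+o_P(N^{-1/2})$. By equicontinuity of the empirical process and (\ref{scalarid}),
\[
V=D(\tau)-2(N-k)\phi(\tau)(\hat\tau-\tau)+o_P(\sqrt N)=D(\tau)-\tau\Psi(\tau)+o_P(\sqrt N).
\]
The main term is a sum of independent variables with mean $NM$. Its variance is
\[
k\tau^2+(N-k)(\alpha_0-2\tau\alpha_1+\tau^2\alpha_2-\alpha_2^2)=N\gamma^2 .
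\]
The central limit theorem finishes the proof.
\end{proof}

\section{Main Results}

\subsection{Terminology}

\begin{definition}[LASSO path]
Let $t_\infty$ be the $\ell_1$ norm of the basis pursuit solution. For $0\le t\le t_\infty$, let $\hx(t)$ minimize $\|y-Ax\|$ subject to $\|x\|_1\le t$. Set
\[
s(t)=\|y-A\hx(t)\|,\qquad \lambda(t)=\|A^T(y-A\hx(t))\|_\infty .
\]
Then $\hx(t)=\hx^{\lambda(t)}$, and every solution of (\ref{lasso}) arises in this way.
\end{definition}

\begin{definition}[Local tuning rule]\label{def:rule}
A random $\hat t\in[0,t_\infty]$ is a \emph{local rule} if there is a deterministic Borel set ${\cal S}\subset\R^3$ such that, for $0<t<t_\infty$,
\[
t<\hat t\iff (t,\lambda(t),s(t))\in{\cal S}.
\]
The set may depend on $x^0$ and $\sigma$. The \emph{matched radius} is the local rule $\hat t=\min(\|x^0\|_1,t_\infty)$.
\end{definition}

The functions $\lambda$, $s$ and $\lambda/s$ are nonincreasing in $t$ (Section \ref{sec:path}). Local rules therefore include every fixed penalty, every fixed $\ell_1$ radius, every fixed bound on the residual, and the square-root LASSO \cite{BCW}.

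\begin{definition}[Saturated signal]
A signal is \emph{saturated at level} $m>0$ if it has exactly $k$ nonzeros, each larger than $\sigma\sqrt{Nm}$ in absolute value.
\end{definition}

The researcher's payoff is the probability of keeping the noise sensitivity at or below $m$. The value of the game is
\[
P^*(m)=\inf_{\sigma>0,\ \|x^0\|_0\le k}\ \ \sup_{\hat t\ {\rm local}}\ \Prob\{\NS(\hx(\hat t))\le m\}.
\]

\subsection{The Minimax Law}

\begin{theorem}[Finite-sample saddlepoint]\label{thm:finite}
Let $1\le k\le n<N$, $\sigma>0$ and $m>0$.
\begin{description}
\item[a.] Use any fixed penalty $\lambda\ge0$, or use the matched radius. For each $x^0$, the probability $\Prob\{\NS\le m\}$ at the signal $\mu x^0$ is nonincreasing in $\mu>0$. Its minimum over $k$-sparse signals is attained at every signal saturated at level $m$.
\item[b.] At such a signal, the matched radius maximizes $\Prob\{\NS\le m\}$ over all local rules.
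\item[c.] The value of the game is
\begin{equation}\label{exact}
P^*(m)=\sum_{d<n}v_d\,\Prob\Big\{\delta\,\frac{\chi^2_d}{\chi^2_{n-d+1}}\le m\Big\}+\Rem(m),
\end{equation}
where the chi-square variables are independent. The last term is given by (\ref{rem}) and satisfies $0\le\Rem(m)\le v_n$.
\end{description}
\end{theorem}

Next we compare $P^*$ with the payoffs of a weaker and a stronger researcher. The weaker one always uses the penalty
\[
\lambda^*=\sigma\tau\sqrt{(1-M/\delta)_+}\,,
\]
which does not depend on the signal. Below the boundary this is the large-amplitude limit of the penalty proposed in \cite{DMM}. The stronger one sees $x^0$, $A$ and $z^0$ before choosing $\lambda$. Their payoffs are
\[
P^{\rm fix}(m)=\inf_{\sigma,x^0}\Prob\{\NS(\hx^{\lambda^*})\le m\},\qquad
P^{\rm or}(m)=\inf_{\sigma,x^0}\Prob\Big\{\min_{\lambda\ge0}\NS(\hx^\lambda)\le m\Big\},
\]
with the infima again over $k$-sparse signals. Clearly $P^{\rm fix}\le P^*\le P^{\rm or}$. The game in which the researcher picks a deterministic $\lambda$ has its value between $P^{\rm fix}$ and $P^*$.

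\begin{theorem}[Large-system law]\label{thm:large}
Let $N\to\infty$ with $k/N$ converging to a point of $(0,1)$, and let $n$ be any sequence with $k\le n<N$. Evaluate $M,\tau,\gamma$ at $\eps=k/N$, and put
\[
\varsigma^2=\frac{\gamma^2}{M^4}+\frac2{M^2}\Big(\frac1M-\frac1\delta\Big)_+ .
\]
Then each $P\in\{P^{\rm fix},P^*,P^{\rm or}\}$ satisfies
\begin{equation}\label{kolm}
\sup_{m>0}\ \bigg|P(m)-\Phi\bigg(\frac{\sqrt N}{\varsigma}\Big(\frac1M-\frac1\delta-\frac1m\Big)\bigg)\bigg|\longrightarrow0 .
\end{equation}
\end{theorem}

\subsection{Interpretation}

Let $W\in[0,\infty]$ have distribution function $P^*$.

\emph{Below the boundary.} If $\delta-M$ stays bounded away from zero, then
\[
\frac{\sqrt N\,(W-M^*)}{\varsigma\,(M^*)^2}\Rightarrow\normal(0,1).
\]
The leading term is (\ref{DMMformula}). More generally, $W/M^*\to1$ in probability whenever $n-NM\gg\sqrt N$.

\emph{In the window.} If $n=NM+\theta\sqrt N+o(\sqrt N)$ with $\theta\in\R$, then
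\begin{equation}\label{window}
\frac{W}{\sqrt N}\Rightarrow\frac{M^2}{(\theta+\gamma Z)_+},
\end{equation}
where $M$ and $\gamma$ stand for their limits. The sensitivity no longer concentrates.

The window matters at practical sizes. The largest discrepancy in the first simulation study of \cite{DMM} occurs at $\delta=0.1$, $k/n=0.18$, $N=1500$. There $n-NM\approx6$ and $\gamma\sqrt N\approx12$, so that experiment lies inside the window.

\subsection{Comparison to the Noiseless Phase Transition}

The atom of $W$ at infinity is the probability that noiseless basis pursuit fails on a signal with $k$ nonzeros (Section \ref{sec:sat}). The agreement between the noisy and noiseless boundaries found in \cite{DMM} is thus an identity at each finite size. This atom is at least $\Prob\{V>n\}>0$. Hence the worst-case \emph{expected} sensitivity is infinite at every finite $N$, which is why we state the game in terms of distributions.

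\section{The Drift of the Error}

\subsection{The Path and Its Faces}\label{sec:path}

Put $G=\sqrt nA$ and $z=z^0/\sigma$. Divide signals by $\sigma\sqrt n$ and multiply penalties by $\sqrt n/\sigma$. We keep the same symbols for the rescaled quantities. Now $G$ and $z$ are standard Gaussian. Write
\[
w=\hx-x^0,\qquad r=z-Gw,\qquad U=\tfrac12\log(1+\|w\|^2).
\]
Then $\NS=\delta\|w\|^2$. With $R=\sqrt{m/\delta}$, the event $\NS\le m$ is $\|w\|\le R$, and saturation means that the $k$ nonzeros exceed $R$ in absolute value.

Fix a polyhedron. Almost surely $\dim GE=\min(\dim E,n)$ for the direction space $E$ of each of its faces. Suppose that least squares over a translate or dilate of the polyhedron has residual $r\ne0$. All minimizers lie in the face exposed by $G^Tr$, and this face has $GE\perp r$. So $\dim E<n$, $G$ is injective on $E$, and the minimizer is unique. The same argument applies to basis pursuit, with a Lagrange multiplier in place of $r$.

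For fixed $(G,z)$, the one-parameter families of solutions used below are therefore continuous. They are also semialgebraic. Hence they are locally absolutely continuous, and between finitely many breakpoints they are smooth and stay on one face.

Let $E\subset\R^N$ be a subspace of dimension $d<n$, and let $G_E$ be the restriction of $G$ to $E$. Define $H:\R\times E^\perp\to\R^n$ by $H(a,p)=az-Gp$. This is a standard Gaussian matrix independent of $G_E$. Let $B=G_E^\dagger H$. Let $H'$ be the projection of $H$ on $(GE)^\perp$, written in an orthonormal basis that depends only on $G_E$. Then $H'$ is standard Gaussian with $n-d$ rows, and it is independent of $(G_E,B)$.

For $p\in E^\perp$ put $\bar p=(1,p)$. Least squares over $p+E$ has solution and residual
\begin{equation}\label{affine}
w=p+B\bar p,\qquad r=H'\bar p ,
\end{equation}
the latter in the chosen basis. Both $\|r\|$ and $G^Tr$ are functions of $(H',p)$. Suppose a face has affine hull $p+E$. The minimizer lies in its relative interior exactly when two conditions hold:
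\begin{itemize}
\item the \emph{primal condition}, that $w$ in (\ref{affine}) lies in that relative interior;
\item the \emph{dual condition}, that $G^Tr$ lies in the normal cone of the face.
\end{itemize}

For the $\ell_1$ ball, a face is given by a sign pattern $\xi\in\{0,\pm1\}^N$ with support $T$ of size $j$, where $1\le j\le n$. Its direction space consists of the vectors supported on $T$ and orthogonal to $\xi$, so $d=j-1$. At radius $t$,
\begin{equation}\label{pface}
p=-q+\frac{u\,\xi}{\sqrt j},\qquad q=x^0_{T^c},\qquad u=\frac{t-\ip{\xi}{x^0}}{\sqrt j}.
\end{equation}
Put $\nu=n-j$. Let $z'$, $h$ and $G'$ be the projections of $z$, $G\xi/\sqrt j$ and $G_{T^c}$ on $(GE)^\perp\cong\R^{\nu+1}$. They are independent and standard Gaussian, and together they determine $H'$. On this face
\begin{equation}\label{reduced}
r=z'+G'q-uh,\qquad \lambda=\ip hr/\sqrt j ,
\end{equation}
and the dual condition is $\|G'^Tr\|_\infty\le\lambda$.

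Put $\kappa=\lambda/s$. By (\ref{reduced}), $\de s/\de t=-\kappa$. Since $s$ is the value of a convex program, it is convex in $t$. Hence $\kappa$ is nonincreasing, and $\lambda=\kappa s$ satisfies
\begin{equation}\label{slope}
\de\lambda/\de t\le-\kappa^2 .
\end{equation}

\subsection{The Drift on One Face}

\begin{lemma}\label{lem:drift}
Let $p,\dot p\in E^\perp$ be functions of $H'$, and let $w$ be given by (\ref{affine}). Define $a_0$ and $a_1\ge0$ by
\[
a_0=\frac{\ip p{\dot p}}{1+\|p\|^2},\qquad a_0^2+a_1^2=\frac{\|\dot p\|^2}{1+\|p\|^2}.
\]
\begin{description}
\item[(i)] Given $H'$, the vector $Y=B\bar p/\|\bar p\|$ is distributed as $g_E/\chi_{n-d+1}$, where $g_E$ is standard Gaussian on $E$ and independent of the denominator.
\item[(ii)] Let $\dot U$ be the derivative of $U$ when $p$ moves with velocity $\dot p$. Given $(H',w)$, it is distributed as
\[
a_0+a_1\,\frac{\|Y\|}{\sqrt{1+\|Y\|^2}}\ \frac{Z}{\chi_{n-d+2}},
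\]
with $Z$ and $\chi_{n-d+2}$ independent. In particular $\E[\dot U\mid H',w]=a_0$.
\end{description}
\end{lemma}

\begin{proof}
Condition on $H'$. The cases $d=0$ and $\dot p=0$ of (ii) are trivial. Write $(0,\dot p)=a_0\bar p+a_1\|\bar p\|e$ with $e$ a unit vector orthogonal to $\bar p$, and put $Y'=Be$. Since $U=\frac12\log(\|\bar p\|^2+\|B\bar p\|^2)$,
\[
\dot U=a_0+a_1\frac{\ip Y{Y'}}{1+\|Y\|^2}.
\]
Given $S=G_E^TG_E$, the vectors $Y$ and $Y'$ are independent $\normal(0,S^{-1})$. The joint density of $(S,Y)$ is proportional to
\[
(\det S)^{(n-d)/2}\exp\big\{-\tfrac12{\rm tr}\,S(I+YY^T)\big\}.
\]
Integrating out $S$ leaves a multiple of $(1+\|Y\|^2)^{-(n+1)/2}$, which proves (i).

Given $Y$, the matrix $S$ is Wishart with $n+1$ degrees of freedom and scale $\Sigma=(I+YY^T)^{-1}$. For such a matrix and a fixed $x\neq0$, the ratio $x^T\Sigma^{-1}x/x^TS^{-1}x$ is $\chi^2_{n-d+2}$ \cite[Theorem 3.2.12]{Mui}. So $Y^TS^{-1}Y$ is distributed as $\|Y\|^2(1+\|Y\|^2)/\chi^2_{n-d+2}$. Given $(S,Y)$, the product $\ip Y{Y'}$ is centered normal with variance $Y^TS^{-1}Y$. This proves (ii).
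\end{proof}

The primal and dual conditions are determined by $(H',w)$. Part (ii) therefore remains valid on the event that the minimizer lies on the face.

\subsection{Saturated Signals}\label{sec:sat}

By symmetry we may take a saturated signal to be positive on its first $k$ coordinates. On a neighborhood of the ball $\|w\|\le R$ we then have $\|x^0+w\|_1=\|x^0\|_1+f(w)$, with $f$ as in (\ref{cone}).

Let $\cA=\{\ker G\cap C=\{0\}\}$, the event that noiseless basis pursuit succeeds. On $\cA$ define the \emph{limit path} by
\[
c_\infty=\min\{f(w):Gw=z\},\qquad
w(c)=\arg\min\{\|z-Gw\|:f(w)\le c\},\quad c\le c_\infty .
\]
The minima exist because the relevant level sets are compact on $\cA$.

Optimality in a convex problem is a local property. So the LASSO path and the limit path have the same points in the ball $\|w\|\le R$, with $c=t-\|x^0\|_1$ and with the same $\lambda$. Off $\cA$ the LASSO path does not enter the ball, since adding a small vector of $\ker G\cap C$ would contradict uniqueness.

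Let $W$, $W_\lambda$ and $W_{\rm or}$ be the values of $\delta\|w(c)\|^2$ at $c=\min(0,c_\infty)$, at the point with penalty $\lambda$, and at the best $c$. Set all three to $\infty$ off $\cA$. At every signal saturated at level $m$, the payoffs of the matched radius, of the penalty $\lambda$ and of the oracle are then
\begin{equation}\label{satpay}
\Prob\{W\le m\},\qquad \Prob\{W_\lambda\le m\},\qquad \Prob\{W_{\rm or}\le m\}.
\end{equation}

The faces met by the limit path have $\xi_i=1$ for $i\le k$. Thus $k\le j\le n$, $q=0$ and $p=c\,\xi/j$. For motion in $c$, Lemma \ref{lem:drift} applies with
\begin{equation}\label{a01}
a_0=\frac{c}{j+c^2},\qquad a_1=\frac{\sqrt j}{j+c^2},\qquad n-d+2=\nu+3 .
\end{equation}

\begin{lemma}\label{lem:cone}
Let $C$ be any polyhedral cone, define $V$ as in Section \ref{sec:scalar}, and let $n\ge1$ be arbitrary. Let $w$ minimize $\|z-Gw\|$ over $C$. The law of $(w,\|r\|,G^Tr/\|r\|)$ restricted to $\cD=\{z\notin GC\}$ equals the law of
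\[
\big(\Pi_Cg/\chi_{n-V+1},\ \chi'_{n-V},\ g-\Pi_Cg\big)
\]
restricted to $\{V<n\}$. Here the chi variables are independent of each other and of $g$, given $V$. Also $\|\Pi_Cg\|^2\sim\chi^2_V$ given $V$.
\end{lemma}

\begin{proof}
Take a face with span $E$ of dimension $d<n$, so that $p=0$. By (\ref{affine}) and Lemma \ref{lem:drift}(i), the triple computed on $E$ has independent components, distributed as $g_E/\chi_{n-d+1}$, $\chi'_{n-d}$ and $g_{E^\perp}$. The primal and dual conditions say precisely that $g=g_E+g_{E^\perp}$ projects to $g_E$, in the relative interior of this face. They depend on $g_E$ only through its direction. Now sum over the faces.
\end{proof}

Return to the cone (\ref{cone}). By uniqueness, $\cD=\cA\cap\{c_\infty>0\}$ almost surely. We claim that
\begin{equation}\label{atom}
\Prob(\cA)\le\Prob\{V\le n\},\qquad\text{and hence}\qquad\Prob(\cA\setminus\cD)\le v_n .
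\end{equation}
Indeed, take $(G,z)$ with $n+1$ rows, and project $G$ on $z^\perp$. The result is a standard Gaussian matrix with $n$ rows. If its kernel meets $C$ only at zero, then $z\notin GC$. By Lemma \ref{lem:cone}, the latter event has probability $\Prob\{V\le n\}$.

It follows that $\Prob\{W\le m\}$ equals the right side of (\ref{exact}), with $\Rem(m)=\Prob(\{W\le m\}\cap\cA\setminus\cD)$.

\subsection{Least-Favorable Signals}\label{sec:LF}

We prove Theorem \ref{thm:finite}a. Use the signal $\mu x^0$ with $x^0\neq0$, and let a dot denote the derivative in $\mu$. Let $\psi$ be smooth and nondecreasing, with $\psi'$ of compact support. We show that for each $\mu$ and each pattern $\xi$,
\begin{equation}\label{goal}
\E\big[\psi'(U)\,\dot U;\ \hx\text{ has pattern }\xi\big]\ge0 .
\end{equation}
We also check absolute integrability, locally uniformly in $\mu$. Summing over $\xi$ and integrating in $\mu$ then shows that $\E\psi(U)$ is nondecreasing, which is the asserted ordering.

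If $\xi=0$, then $w=-\mu x^0$ and $\dot U\ge0$. For $\xi\ne0$ there are three cases.

\medskip\noindent\emph{Case 1: matched radius and $r\ne0$.} By (\ref{pface}), $p$ is deterministic and proportional to $\mu$. So $a_0\ge0$, and Lemma \ref{lem:drift} gives both integrability and the required sign.

\medskip
In the other two cases $q=\mu x^0_{T^c}$, and $u$ is a function of $H'$ and $\mu$. Thus
\[
\mu a_0=\frac{\|q\|^2+u\,\mu\dot u}{1+\|q\|^2+u^2}.
\]
By Lemma \ref{lem:drift}(ii), we may replace $\dot U$ by $a_0$ in (\ref{goal}), provided that $\dot u$ is integrable on the dual event. By Lemma \ref{lem:drift}(i), the conditional mean of $\psi'(U)1_{\rm primal}$ given $H'$ is a nonnegative function of $u$ alone. It is therefore enough to prove
\begin{equation}\label{goal2}
\E\big[(\|q\|^2+u\,\mu\dot u)\,1_{\rm dual}\ \big|\ u\big]\ge0 .
\end{equation}

\medskip\noindent\emph{Case 2: basis pursuit.} This covers $\lambda=0$. It also covers the matched radius when $r=0$, because the additional requirement $\|\hx\|_1\le\mu\|x^0\|_1$ involves only $u$.

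Almost surely $j=n$. So $z'$ and $h$ are scalars, and $G'$ is a row vector. We have $u=(z'+G'q)/h$, and the dual condition for basis pursuit is $\|G'\|_\infty\le|h|/\sqrt n$. Put $b=G'^T/h$. Then $\mu\dot u=\ip qb$, which is bounded on the dual event $\{\|b\|_\infty\le n^{-1/2}\}$. Given $(h,u)$, the density of $b$ is proportional to
\[
\exp\big\{-\tfrac12h^2\big(\|b\|^2+(u-\ip qb)^2\big)\big\}.
\]
Pairing $b$ with $-b$ shows that $u\ip qb1_{\rm dual}$ has nonnegative conditional mean. This gives (\ref{goal2}).

\medskip\noindent\emph{Case 3: fixed $\lambda>0$.} By (\ref{reduced}),
\[
u=\frac{\ip h{z'+G'q}-\lambda\sqrt j}{\|h\|^2},\qquad \mu\dot u=\frac{\ip h{G'q}}{\|h\|^2}.
\]
If $\nu\ge1$, then $\dot u$ is integrable because $\E\|h\|^{-1}<\infty$. If $\nu=0$, it is bounded on the dual event, as in Case 2.

For fixed $(h,G')$, change variables from $z'$ to $(u,r)$. With $\delta_0$ the Dirac mass,
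\[
\de z'=\|h\|^2\,\delta_0\big(\ip hr-\lambda\sqrt j\big)\,\de u\,\de r .
\]
Write $r=se$ with $\|e\|=1$, and put
\[
\beta=\ip he=\lambda\sqrt j/s,\qquad b=G'^Te,\qquad \ell=s+u\beta .
\]
Then $\ip{z'}e=\ell-\ip qb$, and the dual condition is $\|b\|_\infty\le\lambda/s$. Polar coordinates and the Dirac mass together contribute $s^{\nu-1}\de s$.

The components orthogonal to $e$ satisfy $z'_\perp=uh_\perp-G'_\perp q$. Under the resulting Gaussian weight, the $\nu$ rows of $(h_\perp,G'_\perp)$ are independent and centered. Their covariance is $I-\zeta\zeta^T/(1+\|\zeta\|^2)$, where $\zeta=(u,-q)$, and the total weight does not depend on $s$ or $b$. The integrand of (\ref{goal2}), multiplied by the Jacobian $\|h\|^2$, is
\[
\|q\|^2\big(\beta^2+\|h_\perp\|^2\big)+u\beta\ip qb+u\ip{h_\perp}{G'_\perp q}.
\]
The means of $\|h_\perp\|^2$ and $\ip{h_\perp}{G'_\perp q}$ are $\nu(1+\|q\|^2)/(1+\|\zeta\|^2)$ and $\nu u\|q\|^2/(1+\|\zeta\|^2)$. So the last display averages to $\|q\|^2(\nu+\beta^2)+u\beta\ip qb$.

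Let $\E_s$ denote integration of $b$ against standard Gaussian measure over the box $\|b\|_\infty\le\lambda/s$. Define
\[
I(s)=\E_s\,\phi(\ell-\ip qb),\qquad
J(s)=\E_s\,\ip qb\,\phi(\ell-\ip qb),\qquad
\Gamma(s)=s^\nu e^{-\beta^2/2}.
\]
Note that $\Gamma'=s^{\nu-1}e^{-\beta^2/2}(\nu+\beta^2)\ge0$. With $\theta=-u\lambda\sqrt j$, inequality (\ref{goal2}) becomes
\begin{equation}\label{goal3}
\int_0^\infty\frac{\theta}{s^2}\,\Gamma J\,\de s\ \le\ \|q\|^2\int_0^\infty\Gamma' I\,\de s .
\end{equation}

If $\theta\le0$, then $\ell=s-\theta/s>0$. Pairing $b$ with $-b$ gives $J\ge0$, so (\ref{goal3}) holds.

Suppose that $\theta>0$, and put $K(s)=\E_s\,\ip qb\,\Phi(\ip qb-\ell)$. We claim that
\begin{equation}\label{K}
0\le K\le\|q\|^2I,\qquad K'\le-(1+\theta/s^2)\,J .
\end{equation}
After pairing $b$ with $-b$, the integrand of $K$ is nonnegative. So $K\ge0$, and shrinking the box can only decrease $K$. Since $\de\ell/\de s=1+\theta/s^2$, this gives the bound on $K'$. For the remaining bound, integrate by parts in each $b_i$. The interior terms sum to $\|q\|^2I$. The boundary terms are nonpositive, because $q_i\Phi(\ip qb-\ell)$ is nondecreasing in $b_i$.

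The function $\omega(s)=\theta/(s^2+\theta)$ is decreasing and lies in $[0,1]$. By (\ref{K}),
\[
\int\frac\theta{s^2}\Gamma J\le-\int\omega\Gamma K'=\int(\omega\Gamma)'K\le\int\Gamma'K\le\|q\|^2\int\Gamma'I .
\]
There are no boundary terms, since $\Gamma$ vanishes at zero and $K$ is bounded with Gaussian decay at infinity. This proves (\ref{goal3}), and hence the monotonicity in $\mu$.

\medskip
If $x^0$ has exactly $k$ nonzeros, then $\mu x^0$ is saturated for large $\mu$. Its payoff is therefore at least the value in (\ref{satpay}). A sparser signal is a limit of signals with exactly $k$ nonzeros. The estimates converge along with the signals, and the condition $\|w\|\le R$ is closed. So the same bound holds there. \qed

\subsection{Optimal Tuning and Proof of Theorem \ref{thm:finite}}

Let $x^0$ be saturated and let $\hat t$ be a local rule. Put $t_0=\|x^0\|_1$. Choose $R'>R$ smaller than every nonzero $|x_i^0|$. Take $\psi$ as above, with $\psi'(U)=0$ when $\|w\|\ge R'$. Then
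\[
\psi\big(U(\hat t)\big)-\psi\big(U(\min(t_0,t_\infty))\big)
=\int_0^{t_\infty}\psi'(U)\,\frac{\de U}{\de t}\,\big(1_{t<\hat t}-1_{t<t_0}\big)\,\de t .
\]
The integrand vanishes outside the bounded range $|t-t_0|\le\sqrt NR'$. Fix $t$ and a face on which $\psi'(U)$ can be nonzero. Formula (\ref{a01}) holds on this face, with $c=t-t_0$.

Because the rule is local, the last bracket is a function of $H'$ on this face. The bracket is nonnegative for $c>0$ and nonpositive for $c<0$. By Lemma \ref{lem:drift}, we may replace $\de U/\de t$ by $c/(j+c^2)$ inside the expectation. The expected integral is therefore nonnegative. Letting $\psi(U)$ tend to $1_{\|w\|>R}$ proves part b.

Parts a and b give $P^*(m)=\Prob\{W\le m\}$. Section \ref{sec:sat} and Appendix \ref{app} then give part c. \qed

\section{The Large-System Limit}

We now prove Theorem \ref{thm:large}. In our units $\lambda^*=\tau\sqrt{(n-NM)_+}$. By Theorem \ref{thm:finite} and (\ref{satpay}),
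\[
\Prob\{W_{\lambda^*}\le m\}=P^{\rm fix}(m)\le P^*(m)\le P^{\rm or}(m)\le\Prob\{W_{\rm or}\le m\}.
\]
It therefore suffices to study the limit path. Put
\[
\Delta=\max(n-NM,\sqrt N).
\]
We say that a property holds \emph{typically} if the probability that $\cD$ occurs and the property fails tends to zero.

\subsection{The Matched Radius}\label{sec:W}

By Lemma \ref{lem:V}, $v_n\to0$, so we may replace $W$ by (\ref{ratio}). Pass to a subsequence on which $\delta$ converges and $(n-NM)/\sqrt N\to\theta\in[-\infty,\infty]$.

If $\theta<\infty$, the law of large numbers gives
\[
\frac{\sqrt N}{W}=\frac{(n-V)_+}{\delta M\sqrt N}+o_P(1)\ \Rightarrow\ \frac{(\theta+\gamma Z)_+}{M^2}.
\]
Moreover $\Prob\{V<n\}\to\Phi(\theta/\gamma)$, so the mass at zero converges too.

If $\theta=\infty$, then $n-V\to\infty$ in probability. Linearizing the ratio in $V$ and in the two chi-square variables gives
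\[
\sqrt N\Big(\frac1W-\frac1M+\frac1\delta\Big)
=-\frac{\gamma}{M^2}Z_0-\frac{(\delta-M)\sqrt{2M}}{\delta M^2}Z_1+\frac{\sqrt{2(\delta-M)}}{\delta M}Z_2+o_P(1).
\]
Here $(Z_0,Z_1,Z_2)$ is asymptotically standard Gaussian. The squares of the three coefficients sum to $\varsigma^2$.

In both cases, monotonicity of distribution functions makes the convergence uniform. This proves (\ref{kolm}) for $P^*$, and it shows that $1/W=O_P(\Delta/N)$.

\subsection{Fluctuations Along the Path}

In this subsection a prime on $U$, $s$, $\kappa$ or $\ell$ denotes the derivative in $c$. All events and integrands at level $c$ are restricted to $\cA\cap\{c<c_\infty\}$. Put $\ell=s+c\kappa$. Since $s'=-\kappa$, we have $\ell'=c\kappa'$.

\begin{lemma}\label{lem:dual}
For every $c\in\R$ and $L>0$,
\[
\E\big[|\ell'|/\ell;\ \ell\ge1\big]\le 2|c|/k,\qquad
\Prob\{\ell\ge L,\ s\ell\ge8\nu+L^2\}\le e^{-L^2/8}.
\]
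\end{lemma}

\begin{proof}
Fix a face. Here $r=z'-uh$ with $u=c/\sqrt j$. Given $(z',h)$, the probability that the minimizer lies on this face depends only on $\kappa$. Write $r=se$ and $h=\sqrt j\,\kappa e+h_\perp$, with $\|e\|=1$ and $h_\perp\perp e$. Then
\[
\|z'\|^2+\|h\|^2=\ell^2+j\kappa^2+(1+u^2)\|h_\perp\|^2 .
\]
Given the face and $\kappa$, it follows that $s$ has density proportional to $s^\nu e^{-\ell^2/2}$ on $(0,\infty)$. Also $X=(1+u^2)\|h_\perp\|^2$ is an independent $\chi^2_\nu$ variable. Differentiating $\kappa=\ip he/\sqrt j$ gives
\[
\kappa'=-\frac{\|h_\perp\|^2}{js}=-\frac{X}{(j+c^2)s}.
\]
Integration by parts, with a nonpositive boundary term, shows that
\[
\int_{\ell\ge1}\frac{\nu s^{\nu-1}}{\ell}e^{-\ell^2/2}\,\de s\le\int_{\ell\ge1}s^\nu(1+\ell^{-2})e^{-\ell^2/2}\,\de s .
\]
So the conditional mean of $1_{\ell\ge1}X/(s\ell)$ is at most $2$. This proves the first bound.

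Given the face and $\kappa$, the second event is a half-line $s\ge s_1$. Put $\ell_1=s_1+c\kappa$ and $\eta=\frac12\min(s_1,\ell_1)$. For $s\ge s_1-\eta$, the logarithmic derivative of the density is
\[
\nu/s-\ell\le2\nu/s_1-\ell_1/2\le-\ell_1/4 .
\]
Shifting the half-line by $\eta$ bounds its probability by $e^{-\ell_1\eta/4}\le e^{-L^2/8}$.
\end{proof}

From now on $L=N^{1/100}$ and $c_1=\sqrt N(\log N)^{1/4}$.

\begin{lemma}\label{lem:flat}
Typically, for all $c\le c_\infty$,
\[
U(c)\ge U(0)-L^7/\Delta,\qquad\text{and}\qquad
U(c)\le U(0)+c^2/k+L^7/\Delta\quad\text{if }|c|\le c_1 .
\]
\end{lemma}

\begin{proof}
Let $\Xi=(|U'-a_0|-|a_0|/2)_+$, with $a_0$ as in (\ref{a01}). Since $k\le j\le n$, integration from $0$ to $c$ gives
\begin{equation}\label{sandwich}
\frac14\log\Big(1+\frac{c^2}n\Big)-\Big|\int_0^c\Xi\Big|\ \le\ U(c)-U(0)\ \le\ \frac{c^2}k+\Big|\int_0^c\Xi\Big| .
\end{equation}
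We have $\E[Z^2/\chi^2_{\nu+3}]=1/(\nu+1)$, and $(x-a)_+\le x^2/(4a)$ for $a>0$. So Lemma \ref{lem:drift} gives, on each face,
\begin{equation}\label{Xi}
\E[\Xi\mid H',w]\le\min\Big\{\frac{\sqrt n}{k+c^2},\ \frac1{2|c|(\nu+1)}\Big\}.
\end{equation}
By the first of these bounds, $\E\int_\R\Xi=O(1)$. Since $c_1^2/n\to\infty$, (\ref{sandwich}) shows that typically $U(c)\ge U(0)$ for all $|c|>c_1$. It remains to prove that typically
\begin{equation}\label{Xismall}
\int_{-c_1}^{c_1}\Xi\le L^7/\Delta .
\end{equation}

\emph{Step 1: $\ell$ stays large.} Put $\ell_0=\sqrt\Delta/L^2$, so that $\ell_0\ge L$. By Lemma \ref{lem:V},
\[
\Prob\{0<n-V<2\Delta/L^2\}\to0 .
\]
Indeed, if $\Delta\le L\sqrt N$ the interval has length $o(\sqrt N)$, and otherwise $(n-V)/\Delta\to1$ in probability. By Lemma \ref{lem:cone}, typically $\ell(0)=s(0)\ge L\ell_0$.

For $\ell$ to fall from there to $\ell_0$ within $[-c_1,c_1]$, the integral of $1_{\ell\ge1}|\ell'|/\ell$ over that interval must be at least $\log L$. By Lemma \ref{lem:dual}, its mean is at most $2c_1^2/k=o(\log L)$. So typically $\ell\ge\ell_0$ on the part of the path with $|c|\le c_1$.

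\emph{Step 2: integration of (\ref{Xi}).} Suppose that $\ell\ge\ell_0$ and that the exceptional event of Lemma \ref{lem:dual} does not occur. Then $1+s\ell_0\le2L^2(\nu+1)$ for large $N$. Hence
\[
\E[\Xi;\ \ell\ge\ell_0]\le\frac{L^2}{|c|}\,\E\Big[\frac{1_{\ell\ge\ell_0}}{1+s\ell_0}\Big]+\frac{e^{-L^2/8}}{|c|}.
\]
We claim that, uniformly over realizations,
\[
\int_{1/N\le|c|\le c_1}\frac{1_{\ell\ge\ell_0}}{|c|(1+s\ell_0)}\,\de c=O\Big(\frac{\log N}{\ell_0^2}\Big).
\]
This is immediate for the part where $s\ge\ell_0/2$. On the remaining part $c\kappa=\ell-s>\ell_0/2$, so that $\de c/c=|\de s|/(c\kappa)\le2|\de s|/\ell_0$. Since $s$ is monotone, this part contributes at most $2\log(1+\ell_0^2)/\ell_0^2$.

The range $|c|<1/N$ contributes $O(N^{-3/2})$ in expectation, by the first bound in (\ref{Xi}). Altogether
\[
\E\int_{-c_1}^{c_1}\Xi\,1_{\ell\ge\ell_0}=O(L^6\log N/\Delta).
\]
Markov's inequality and Step 1 prove (\ref{Xismall}).
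\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

Work on $\cD$, and let $\hat c$ be the point of the limit path with penalty $\lambda^*$. Lemmas \ref{lem:V} and \ref{lem:cone} give
\[
\kappa(0)=\tau+O_P(N^{-1/2}),\qquad s(0)^2=(n-NM)_++O_P(\sqrt N).
\]
Hence $\lambda(0)-\lambda^*=O_P(\sqrt{N/\Delta})$.

Between $0$ and $\hat c$, the function $\kappa$ is typically bounded below by a positive constant. If $\hat c\le0$, this follows from $\kappa\ge\kappa(0)$. If $\hat c>0$ and $\delta\ge(1+M)/2$, it follows from $\kappa\ge\lambda^*/s(0)$. In the remaining case $\delta$ is bounded away from $1$, and
\[
\kappa=\frac{\|G^Tr\|_\infty}{\|r\|}\ge\frac{\sigma_{\min}(G)}{\sqrt N}\ge1-\sqrt\delta-o_P(1).
\]
The last step uses $\Prob\{\sigma_{\min}(G)\le\sqrt N-\sqrt n-x\}\le e^{-x^2/2}$ for $x>0$ \cite[Theorem II.13]{DS}.

By (\ref{slope}), $\hat c=O_P(\sqrt{N/\Delta})$. So typically $|\hat c|\le c_1$, and $\hat c^2/k=O_P(1/\Delta)$. By Lemma \ref{lem:flat}, both $U(\hat c)$ and $\min_cU(c)$ are typically within $L^8/\Delta=o(1)$ of $U(0)$.

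Now $W=\delta(e^{2U(0)}-1)$ and $1/W=O_P(\Delta/N)=O_P(1)$. So for $W'=W_{\lambda^*}$ or $W'=W_{\rm or}$ we have $W'/W=1+O_P(L^8/\Delta)$, and
\[
\frac1{W'}-\frac1W=O_P(L^8/N)=o_P(N^{-1/2}).
\]
Off $\cD$, both $W$ and $W'$ are infinite, except on an event of probability at most $v_n\to0$. By Section \ref{sec:W}, the variable $1/W$ gives mass $o(1)$ to subintervals of $(0,\infty)$ of length $o(N^{-1/2})$, uniformly in their position. Hence
\[
\sup_{m>0}\big|\Prob\{W'\le m\}-\Prob\{W\le m\}\big|\to0 .
\]
This proves (\ref{kolm}) for $P^{\rm fix}$ and $P^{\rm or}$. \qed

\section{Extensions}

Case 1 of Section \ref{sec:LF} uses nothing special about the $\ell_1$ ball. It gives a finite-sample bound for every convex constraint, including positivity constraints, group norms and the nuclear norm.

We use the following fact. Intrinsic volumes extend from polyhedral cones to all closed convex cones, and they are continuous in the conic Hausdorff metric \cite{ALMT,MT}.

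\begin{theorem}\label{thm:convex}
In model (\ref{model}), let $n$ and $N$ be arbitrary. Let $x^0$ lie in a closed convex set $\cK$, and let $v_d$ be the intrinsic volumes of the tangent cone of $\cK$ at $x^0$. With probability at least
\[
\sum_{d<n}v_d\,\Prob\big\{\delta\,\chi^2_d/\chi^2_{n-d+1}\le m\big\},
\]
the problem $\min_{x\in\cK}\|y-Ax\|$ has a solution with $\NS\le m$. If $\cK$ is a polytope, the bound holds for the event that the solution is unique, has nonzero residual and has $\NS\le m$. It is then an equality for all sufficiently small $\sigma$.
\end{theorem}

\begin{proof}
Translate $x^0$ to the origin and rescale as in Section \ref{sec:path}.

Let $\cK$ be a polytope, and consider $\mu\cK$ for $\mu\ge1$. Set $U=\infty$ when $r=0$. The sets $\mu\cK$ increase, so once $r=0$ it stays zero. Thus $\psi(U)$ has at most one jump, and the jump is upward. On each face $p$ is proportional to $\mu$, so Case 1 shows that $\E\psi(U)$ is nondecreasing. For large $\mu$, the set $\mu\cK$ agrees with the tangent cone on a neighborhood of the ball $\|w\|\le R$. Lemma \ref{lem:cone} now gives both the bound and the case of equality.

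For general $\cK$, take increasing polytopes $\cK_i\ni0$ whose union is dense in $\cK$. Their tangent cones converge to that of $\cK$. By the reverse Fatou lemma, with at least the stated probability, infinitely many $\cK_i$ have a minimizer with $\|w\|\le R$. Any limit point of these minimizers is a minimizer over $\cK$.
\end{proof}

Theorem \ref{thm:convex} is a finite-sample form of the asymptotic principle in \cite{OTH1} that low noise is the worst case. For the LASSO, the constrained form depends sharply on the choice of radius \cite{BPY}. Theorem \ref{thm:large} shows that knowledge of the radius is not needed in large systems.

\section{Relations with State Evolution and Integral Geometry}

\subsection{State evolution}

The quantity $e^{2U}=1+\NS/\delta$ is the noise-plus-interference level of \cite{DMM}, in units of $\sigma^2$. Their derivation of (\ref{DMMformula}) combines scale invariance with the fact that soft-thresholding risk increases with amplitude. Lemma \ref{lem:drift}(i) and Theorem \ref{thm:finite}a are finite-sample counterparts of these two properties. The game, the role of large amplitudes and the penalty $\lambda^*$ all come from that paper.

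\subsection{Integral geometry and multivariate analysis}

Summing products of a primal and a dual probability over faces is the angle-sum method behind the noiseless theory \cite{DT,ALMT}. Intrinsic volumes are known to describe the solutions of random conic programs \cite{AB}. Gaussian images preserve those of order below $n$ in expectation \cite{GKZ}. Mixtures of chi-square ratios are classical in one-sided testing \cite{Per}. Lemma \ref{lem:cone} is a short step from these facts. The change of variables in Case 3, from the noise to the estimate and its dual variables, is akin to the estimator augmentation of \cite{Zhou}.

The new steps are the stochastic comparisons across amplitudes and across tuning rules, together with the control of the whole path in Lemma \ref{lem:flat}. They identify the law computed on the cone as the value of the game.

\appendix
\section{Explicit formulae}\label{app}

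For $k\le j\le N$, the cone (\ref{cone}) has $2^{j-k}\binom{N-k}{j-k}$ faces of dimension $j-1$. Let $\bar g_j$ be the mean of $g_1,\dots,g_j$. Multiplying the primal and dual probabilities gives
\[
v_{j-1}=2^{j-k}\binom{N-k}{j-k}\,\Prob\{g_i>\bar g_j\text{ for }k<i\le j\}\ \E\big[(2\Phi(Z/\sqrt j)-1)^{N-j};\ Z>0\big].
\]
Also $v_d=0$ for $d<k-1$.

On $\cA\setminus\cD$, the matched radius selects the basis pursuit end of the limit path, and $c_\infty\le0$. This is Case 2 of Section \ref{sec:LF}, with $q=0$ and $u\le0$. Let $h$ and $Z$ be standard normal. Let $g_E$ be standard Gaussian on the hyperplane of $\R^n$ orthogonal to ${\bf 1}=(1,\dots,1)$. Take these and $\chi_2$ to be independent, and put
\[
u=\frac Zh,\qquad w=\frac{u\,{\bf 1}}{\sqrt n}+\sqrt{1+u^2}\ \frac{g_E}{\chi_2}.
\]
Lemma \ref{lem:drift}(i) and symmetry among the faces give
\begin{multline}\label{rem}
\Rem(m)=2^{n-k}\binom{N-k}{n-k}\,
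\E\Big[\big(2\Phi(|h|/\sqrt n)-1\big)^{N-n};\\
u\le0,\ \ w_i>0\text{ for }k<i\le n,\ \ \delta\|w\|^2\le m\Big].
\end{multline}

\begin{thebibliography}{ALMT14}

\bibitem[AB15]{AB} D.~Amelunxen and P.~B\"urgisser, \emph{Intrinsic volumes of symmetric cones and applications in convex programming}, Math. Program. 149 (2015).

\bibitem[ALMT14]{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).

\bibitem[BCW11]{BCW} A.~Belloni, V.~Chernozhukov and L.~Wang, \emph{Square-root lasso: pivotal recovery of sparse signals via conic programming}, Biometrika 98 (2011).

\bibitem[BM12]{BM} M.~Bayati and A.~Montanari, \emph{The LASSO risk for Gaussian matrices}, IEEE Trans. Inform. Theory 58 (2012).

\bibitem[BPY20]{BPY} A.~Berk, Y.~Plan and \"O.~Yilmaz, \emph{On the best choice of Lasso program given data parameters}, arXiv:2010.08884.

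\bibitem[DMM11]{DMM} D.~L. Donoho, A.~Maleki and A.~Montanari, \emph{The noise-sensitivity phase transition in compressed sensing}, IEEE Trans. Inform. Theory 57 (2011); arXiv:1004.1218.

\bibitem[DS01]{DS} K.~Davidson and S.~Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I, 2001.

\bibitem[DT09]{DT} D.~L. Donoho and J.~Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. 22 (2009).

\bibitem[GKZ19]{GKZ} F.~G\"otze, Z.~Kabluchko and D.~Zaporozhets, \emph{Grassmann angles and absorption probabilities of Gaussian convex hulls}, arXiv:1911.04184.

\bibitem[GNP17]{GNP} L.~Goldstein, I.~Nourdin and G.~Peccati, \emph{Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula}, Ann. Appl. Probab. 27 (2017).

\bibitem[Han23]{Han} Q.~Han, \emph{Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions}, Ann. Statist. 51 (2023).

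\bibitem[MM21]{MM} L.~Miolane and A.~Montanari, \emph{The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning}, Ann. Statist. 49 (2021).

\bibitem[MT14]{MT} M.~McCoy and J.~Tropp, \emph{From Steiner formulas for cones to concentration of intrinsic volumes}, Discrete Comput. Geom. 51 (2014).

\bibitem[Mui82]{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem[OTH13a]{OTH1} S.~Oymak, C.~Thrampoulidis and B.~Hassibi, \emph{The squared-error of generalized LASSO: a precise analysis}, arXiv:1311.0830.

\bibitem[OTH13b]{OTH2} S.~Oymak, C.~Thrampoulidis and B.~Hassibi, \emph{Simple bounds for noisy linear inverse problems with exact side information}, arXiv:1312.0641.

\bibitem[Per69]{Per} M.~D. Perlman, \emph{One-sided testing problems in multivariate analysis}, Ann. Math. Statist. 40 (1969).

\bibitem[Sto13]{Sto} M.~Stojnic, \emph{A framework to characterize performance of LASSO algorithms}, arXiv:1303.7291.

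\bibitem[Tib96]{Tib} R.~Tibshirani, \emph{Regression shrinkage and selection via the lasso}, J. Roy. Statist. Soc. B 58 (1996).

\bibitem[TPH15]{TPH} C.~Thrampoulidis, A.~Panahi and B.~Hassibi, \emph{Asymptotically exact error analysis for the generalized $\ell_2^2$-LASSO}, IEEE Int. Symp. Inform. Theory, 2015.

\bibitem[Zho14]{Zhou} Q.~Zhou, \emph{Monte Carlo simulation for Lasso-type problems by estimator augmentation}, J. Amer. Statist. Assoc. 109 (2014).

\end{thebibliography}
\end{document}
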